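# CONVERGENCE OF BFGS ON NONCONVEX HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the BFGS method does not need convexity to minimize a positively homogeneous function. Let $f:\mathbf R^n\to\mathbf R$ be Lipschitz, positively homogeneous, and positive away from the origin. With a strong Wolfe line search, using Clarke subgradients where $f$ is nonsmooth, the iteration is always defined. From any initial data it reaches the origin or converges to it, with function values decaying at least like a negative power of the iteration count. If $f$ is $C^1$ away from the origin, convergence also holds with an exact line search. In two variables it is then R-linear, and if $f$ is a norm the gradients approach the vertices of an affine-regular hexagon. We also prove local convergence at two classes of nonconvex nonsmooth minimizers. Finally, we show that strong Wolfe steps can fail when homogeneity is weakened to star-convexity.

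**Key words.** BFGS, quasi-Newton, nonconvex, nonsmooth, positively homogeneous, exact line search, null step

**AMS subject classifications.** 90C30, 90C53, 65K05

## 1. Introduction.

The global convergence theory of the BFGS method rests on convexity, beginning with Powell's theorems for exact [Pow71] and inexact [Pow76] line searches. On smooth nonconvex functions the method can fail with either kind of search [Pow84, Dai02, Mas04, Mas14, Dia26]. Positive results for the unmodified method with an exact line search assume that there are only two variables [Pow00], or that the iterates are already known to converge [PY90].

Lewis and Overton [LO08] examined exact line searches on nonsmooth functions. They proved that BFGS spirals into the minimizer of the Euclidean norm on $\mathbf R^2$, and that null steps can make it jam on a polyhedral function. They also proved that steepest descent succeeds on every positively homogeneous function that is positive and $C^2$ away from the origin, convex or not. Homogeneous functions are the basic models of sharp nonsmooth minimizers, so one would like to know whether BFGS shares this property. Its practical success on nonconvex nonsmooth problems is documented in [LO13].

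The answers obtained so far require convexity. Guo and Lewis [GL18] treated a class of convex functions that includes the Euclidean norm on $\mathbf R^n$. Xie [Xie26] recently proved convergence on all coercive convex homogeneous functions, along with local results for convex composite functions, and gave a convex polyhedral example of failure. Both papers use the Armijo and weak Wolfe conditions.

Here we remove convexity, in every dimension, for line searches that bound the new directional derivative on both sides. We describe the algorithm in Section 2 and show that null steps are harmless at a homogeneous minimizer. Section 3 contains the main estimate. We use a radial identity from [Xie26], whose error term is controlled there by convexity. The new ingredient is a bound on the angle of the search direction, which controls that term without convexity or smoothness. In Section 4 we deduce convergence on every Lipschitz homogeneous function that is positive away from the origin. We know of no earlier theorem of this kind for nonconvex functions. Section 5 treats functions that are only approximately homogeneous, and nonconvex smooth functions with a convex polyhedral penalty.

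Our rate bounds in general dimension are sublinear. In Section 6 we prove a linear rate for exact searches in two variables, and show that the spiral of [LO08] has a counterpart for every smooth norm on the plane. Section 7 shows that star-convexity cannot replace homogeneity. Section 8 lists what remains open.

## 2. The Algorithm.

Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz, with Clarke subdifferential $\partial f$ [Cla83]. The minimizer of interest is always the origin, and the iteration stops if it arrives there. Given $x_0$, a subgradient $g_0\in\partial f(x_0)$ and a symmetric positive definite $H_0$, the iteration is as follows.

**Search direction:** $p_k=-H_kg_k$;

**Line search:** choose $\alpha_k\ge0$, set $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$, and choose $g_{k+1}\in\partial f(x_{k+1})$;

**Gradient increment:** $y_k=g_{k+1}-g_k$;

**Update:** $H_{k+1}=V_kH_kV_k^T+\alpha_k(p_k^Ty_k)^{-1}p_kp_k^T$, where $V_k=I-(p_k^Ty_k)^{-1}p_ky_k^T$.

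We write
$$f_k=f(x_k),\qquad \Delta_k=f_k-f_{k+1},\qquad d_k=-g_k^Ts_k,\qquad t_k=y_k^Ts_k .$$
Thus $\Delta_k$ and $d_k$ are the actual and predicted decreases. We always require, for a fixed $c_2\in[0,1)$,
$$|g_{k+1}^Tp_k|\le c_2|g_k^Tp_k|. \tag{2.1}$$
With $\omega=1-c_2$, this gives $\omega d_k\le t_k\le2d_k$. We consider two line searches.

* A *strong Wolfe* search satisfies (2.1) and $\Delta_k\ge c_1d_k$, where $0<c_1\le c_2$.
* An *exact* search satisfies (2.1) with $c_2=0$, and $f_{k+1}\le f(x_k+\alpha p_k)$ for $0\le\alpha\le\alpha_k$. This includes a global minimizer on the ray and the first local minimizer.

A *run* is any sequence generated under one of these rules.

If $f$ has bounded level sets and $g_k^Tp_k<0$, both kinds of step exist. To see this, let $\alpha_k$ minimize $f(x_k+\alpha p_k)-c_1\alpha g_k^Tp_k$ over $\alpha\ge0$, taking $c_1=0$ for an exact search. Then some $g_{k+1}\in\partial f(x_{k+1})$ satisfies $g_{k+1}^Tp_k=c_1g_k^Tp_k$. For $\alpha_k>0$ this follows from Clarke's chain rule. For $\alpha_k=0$, the interval $\{g^Tp_k:g\in\partial f(x_k)\}$ contains both $g_k^Tp_k$ and the Clarke directional derivative, which is at least $c_1g_k^Tp_k$.

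Where $f$ is $C^1$, this is the ordinary BFGS method. At a kink our choice of subgradient differs from that of [LO08], which maximizes $g_{k+1}^Tp_k$. Subgradients orthogonal to the search direction are a familiar device; see, for example, [DT20].

A step with $\alpha_k=0$ is a *null step*. By (2.1), none occurs at a point near which $f$ is $C^1$. As observed in [LO08, Proposition 3.2], a null step permanently removes a dimension from the search space. In our setting, the smaller space still contains the minimizer.

PROPOSITION 2.1 (null steps). *Suppose that at each nonzero iterate the number $g^Tx_k$ is positive and is the same for all $g\in\partial f(x_k)$. Then $g_k^Tp_k<0$ whenever $x_k\ne0$, and there are at most $n-1$ null steps. After the last one, the range of $H_k$ is a fixed subspace containing all remaining iterates.*

**Proof.** We show by induction that $H_k\succeq0$ and $x_k\in\operatorname{range}H_k$. If this holds and $x_k\ne0$, then $g_k^Tx_k>0$ forces $H_kg_k\neq0$. Hence $g_k^Tp_k<0$, and $p_k^Ty_k>0$ by (2.1). For any $z$,
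$$z^TH_{k+1}z=(V_k^Tz)^TH_k(V_k^Tz)+\alpha_k\frac{(p_k^Tz)^2}{p_k^Ty_k}\ge0 .$$
If $\alpha_k>0$, this vanishes exactly when $H_kz=0$. The range is then unchanged, and it contains $x_k+\alpha_kp_k$.

If $\alpha_k=0$, it vanishes exactly when $z\in\ker H_k+\mathbf Ry_k$. The new range is $\operatorname{range}H_k\cap y_k^\perp$, whose dimension is smaller by one because $p_k^Ty_k\ne0$. Both $g_k$ and $g_{k+1}$ lie in $\partial f(x_k)$, so $y_k^Tx_k=0$. Thus the new range contains the nonzero vector $x_{k+1}=x_k$. The result follows. □

After the last null step we may restrict to this subspace and replace each $g_k$ by its orthogonal projection onto it. This preserves the update formula and the inner products of subgradients with iterates and steps, and it makes $H_k$ positive definite.

A strong Wolfe search gives $\sum d_k<\infty$ whenever $f_k$ is bounded below. For exact searches we use the following substitute. Put $\sigma_k=-g_k^Tp_k/\|p_k\|$, so that $d_k=\sigma_k\|s_k\|$. Throughout, *homogeneous* means that $f(\lambda x)=\lambda f(x)$ for $\lambda\ge0$.

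LEMMA 2.2. *Let $f$ be $C^1$ away from the origin, and consider an infinite run with exact searches.*

(a) *If the iterates lie in a compact set that excludes the origin, then $d_k\to0$.*

(b) *Suppose $f$ is homogeneous and positive away from the origin. For each $\sigma>0$ there is $\bar\gamma<1$, depending only on $f$ and $\sigma$, such that $\sigma_k\ge\sigma$ implies $f_{k+1}\le\bar\gamma f_k$.*

(c) *If, in addition to the assumptions of (b), $f$ is $C^2$ away from the origin, then $\sum d_k^2<\infty$.*

**Proof.** Suppose $\|\nabla f-g_k\|\le\sigma_k/2$ on the ball of radius $r<\|x_k\|$ about $x_k$. In this ball the slope along the search ray is at most $-\sigma_k/2$. The step therefore leaves the ball, and
$$\Delta_k\ge r\sigma_k/2. \tag{2.2}$$
In (a) we have $\Delta_k\to0$, so uniform continuity of $\nabla f$ and (2.2) give $\sigma_k\to0$. The steps are bounded, so $d_k\to0$.

In (b), $\nabla f$ is constant along rays, so we may take $r$ to be a fixed multiple of $\|x_k\|$, which is comparable to $f_k$.

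In (c), the $\sigma_k$ are bounded and $\|\nabla^2f(x)\|=O(1/\|x\|)$, so we may take $r$ to be a fixed multiple of $\sigma_kf_k$. Since $\|s_k\|=O(f_k)$, we obtain $d_k^2=O(\sigma_k^2f_k^2)=O(f_k\Delta_k)$, which is summable. □

## 3. Estimates without Convexity.

This section is purely algebraic. We consider an infinite sequence satisfying the update formulas and (2.1), with $H_0\succ0$ and all $d_k>0$. We do not use the fact that the $g_k$ are subgradients. Define
$$B_k=H_k^{-1},\qquad h_k=g_k^TH_kg_k,\qquad u_k=\frac{p_k}{h_k},\qquad M_k=H_k-h_ku_ku_k^T .$$
Then $g_k^Tu_k=-1$ and $s_k=d_ku_k$. Also $\|u_k\|=1/\sigma_k$, so an upper bound on $u_k$ is a lower bound on the slope of the search direction. Expanding the product shows that
$$M_k=(I+u_kg_k^T)H_k(I+u_kg_k^T)^T\succeq0 .$$

The standard formulas for the direct update [NW06, Chap. 6] read
$$B_{k+1}=B_k-\frac{g_kg_k^T}{h_k}+\frac{y_ky_k^T}{t_k},\qquad \frac{\det H_{k+1}}{\det H_k}=\frac{d_k^2}{h_kt_k}. \tag{3.1}$$
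The first has a counterpart in which directions take the place of gradients.

LEMMA 3.1. *For every $k$,*
$$M_{k+1}+h_{k+1}(u_{k+1}-u_k)(u_{k+1}-u_k)^T=M_k+t_ku_ku_k^T. \tag{3.2}$$

**Proof.** Let $T=I+u_kg_{k+1}^T$. Since $H_{k+1}g_{k+1}=-h_{k+1}u_{k+1}$, the left side of (3.2) equals $TH_{k+1}T^T$. Since $1+g_{k+1}^Tu_k=y_k^Tu_k$, we have
$$TV_k=I+u_kg_k^T,\qquad Ts_k=t_ku_k .$$
Substituting $H_{k+1}=V_kH_kV_k^T+s_ks_k^T/t_k$ shows that $TH_{k+1}T^T$ also equals the right side. □

For exact searches, (3.2) is a form of the DFP recursion, whose trace is used in [Pow71, Pow72] and in subsequent work such as [PY90]. We combine it with a summation by parts.

LEMMA 3.2 (search directions). *Suppose the numbers $f_k>0$ are nonincreasing, and $\|Px_k\|\le Rf_k$ for a fixed matrix $P$ and constant $R>0$. Define*
$$Y_k=\frac{\operatorname{tr}(PH_0P^T)}{8R^2}+\sum_{j\le k}\frac{f_j^2}{h_j}.$$
*Then*
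$$f_k\|Pu_k\|\le4RY_k,\qquad \sum_{j<k}d_j\|Pu_j\|^2\le8R^2Y_k. \tag{3.3}$$

**Proof.** Put $u_{-1}=0$, $w_j=P(u_j-u_{j-1})$, $b=\operatorname{tr}(PH_0P^T)$, and
$$N=\sum_{j\le k}h_j\|w_j\|^2,\qquad Z=\sum_{j\le k}\frac{f_j^2}{h_j},\qquad S=\sum_{j<k}d_j\|Pu_j\|^2 .$$
Apply $X\mapsto\operatorname{tr}(PXP^T)$ to (3.2) and sum. Using $H_0=M_0+h_0u_0u_0^T$, $M_k\succeq0$ and $t_j\le2d_j$, we obtain $N\le b+2S$.

By the Cauchy–Schwarz inequality, $\sum_{j\le k}f_j\|w_j\|\le\sqrt{ZN}$. Since $Pu_j=\sum_{i\le j}w_i$,
$$S=\sum_{j<k}(Pu_j)^TPs_j=\sum_{i<k}w_i^TP(x_k-x_i)\le2R\sum_{i<k}f_i\|w_i\|\le2R\sqrt{ZN}.$$
Therefore
$$N\le b+4R\sqrt{ZN}\le b+N/2+8R^2Z,$$
so $N\le16R^2Y_k$ and $\sqrt{ZN}\le4RY_k$. This gives the second bound in (3.3). The first follows from $f_k\|Pu_k\|\le\sum_{j\le k}f_j\|w_j\|$. □

The next lemma is essentially known. Its first inequality comes from [Xie26, Lemma 2]. The second is a quantitative form of [Xie26, Theorem 2], in the tradition of the determinant argument of [Pow76].

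LEMMA 3.3. *For every $k$,*
$$\sum_{j\le k}\frac{(g_j^Tx_j)^2}{h_j}\le x_0^TB_0x_0+\sum_{j<k}\frac{(y_j^Tx_{j+1})^2}{t_j}. \tag{3.4}$$
*If the $g_k$ are bounded, there is a constant $C$ such that for every $k$,*
$$k^2\le C\Big(\sum_{j<k}\frac1{h_j}\Big)\Big(1+\sum_{j<k}d_j\Big). \tag{3.5}$$

**Proof.** The matrix $B_j-g_jg_j^T/h_j$ is positive semidefinite and annihilates $s_j$. Hence (3.1) gives
$$x_{j+1}^TB_{j+1}x_{j+1}=x_j^TB_jx_j-\frac{(g_j^Tx_j)^2}{h_j}+\frac{(y_j^Tx_{j+1})^2}{t_j}.$$
Summing over $j<k$ and using $x_k^TB_kx_k\ge(g_k^Tx_k)^2/h_k$ proves (3.4).

Now let $G$ bound all $\|y_j\|$, fix $k\ge1$, and put
$$\Phi_j=\det(I+kH_j)=\det H_j\,\det(B_j+kI).$$
Since $B_{j+1}\preceq B_j+y_jy_j^T/t_j$,
$$\frac{\Phi_{j+1}}{\Phi_j}\le\frac{d_j^2}{h_jt_j}\Big(1+\frac{G^2}{kt_j}\Big)\le\frac1{h_j}\Big(\frac{d_j}{\omega}+\frac{G^2}{k\omega^2}\Big).$$
Multiply over $j<k$, and note that $\Phi_k\ge1$ and $\Phi_0\le\exp(k\operatorname{tr}H_0)$. Taking $k$th roots and applying the arithmetic–geometric mean inequality to each factor gives
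$$e^{-\operatorname{tr}H_0}\le\frac1{k^2}\Big(\sum_{j<k}\frac1{h_j}\Big)\Big(\frac1\omega\sum_{j<k}d_j+\frac{G^2}{\omega^2}\Big).$$
This proves (3.5). □

Lemma 3.2 bounds the directions in terms of $Y_k$, while (3.4) bounds $Y_k$ in terms of the earlier steps. Together they yield our main estimate.

PROPOSITION 3.4. *Under the assumptions of Lemma 3.2, suppose the $g_k$ are bounded and*
$$g_k^Tx_k\ge\nu f_k,\qquad (y_k^Tx_{k+1})^2\le\eta_kd_k+K\Delta_k\|Ps_k\|+\epsilon^2\|Ps_k\|^2, \tag{3.6}$$
*where $\nu>0$, the numbers $\eta_k,K,\epsilon$ are nonnegative, and $8\epsilon^2R^2<\omega\nu^2$. Let*
$$q=\frac{4KR}{\omega\nu^2-8\epsilon^2R^2}.$$
*Then there is a constant $C$ such that for all $k\ge1$,*
$$f_k^{\,q+2}\le\frac C{k^2}\Big(1+\sum_{j<k}\eta_j\Big)\Big(1+\sum_{j<k}d_j\Big). \tag{3.7}$$

**Proof.** Insert (3.6) into (3.4), using $t_j\ge\omega d_j$ and $s_j=d_ju_j$. For some constant $C_0$,
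$$\omega\nu^2Y_k\le C_0+\sum_{j<k}\Big(\eta_j+K\Delta_j\|Pu_j\|+\epsilon^2d_j\|Pu_j\|^2\Big).$$
Apply both bounds in (3.3), and move the term $8\epsilon^2R^2Y_k$ to the left. This gives
$$Y_k\le C_1\Big(1+\sum_{j<k}\eta_j\Big)+q\sum_{j<k}\frac{\Delta_j}{f_j}Y_j .$$
The first term on the right is nondecreasing in $k$, and $\Delta_j/f_j\le\log(f_j/f_{j+1})$. The discrete Gronwall inequality therefore yields
$$Y_k\le C_1\Big(1+\sum_{j<k}\eta_j\Big)\prod_{j<k}\Big(1+q\frac{\Delta_j}{f_j}\Big)\le C_1\Big(1+\sum_{j<k}\eta_j\Big)\Big(\frac{f_0}{f_k}\Big)^q .$$
Since $f_k^2\sum_{j<k}1/h_j\le Y_k$, inequality (3.5) completes the proof. □

## 4. Success on Homogeneous Functions.

THEOREM 4.1. *Let $f:\mathbf R^n\to\mathbf R$ be homogeneous, positive away from the origin, and Lipschitz with constant $L$. Put*
$$\kappa=\frac{L}{\min\{f(x):\|x\|=1\}}.$$
*For any initial data and either line search, the BFGS iteration is defined until it reaches the origin, and it takes at most $n-1$ null steps. Suppose it does not terminate.*

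(i) *With strong Wolfe searches, $x_k\to0$ and*
$$f_k=O\big(k^{-\omega/(\omega+2\kappa)}\big).$$

(ii) *With exact searches, if $f$ is $C^1$ away from the origin, then $x_k\to0$. If $f$ is $C^2$ away from the origin, then*
$$f_k=O\big(k^{-1/(2+4\kappa)}\big).$$

**Proof.** Euler's identity $g^Tx=f(x)$ holds for gradients. It passes to their limits and convex combinations, so it holds for every $g\in\partial f(x)$. The level sets are bounded, so Section 2 gives the first assertions. We discard the iterations through the last null step and restrict to the remaining subspace.

Let $R=\kappa/L$, so that $\|x\|\le Rf(x)$. By Euler's identity,
$$y_k^Tx_{k+1}=f_{k+1}-g_k^T(x_k+s_k)=d_k-\Delta_k .$$
Both $d_k$ and $\Delta_k$ are nonnegative, and $\Delta_k\le L\|s_k\|$. Hence
$$(y_k^Tx_{k+1})^2\le d_k^2+L\Delta_k\|s_k\|.$$
Proposition 3.4 applies with $P=I$, $\nu=1$, $\eta_k=d_k$, $K=L$ and $\epsilon=0$. Taking square roots in (3.7) gives
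$$f_k^{\,1+2\kappa/\omega}\le\frac Ck\Big(1+\sum_{j<k}d_j\Big). \tag{4.1}$$

In case (i), $\sum d_j\le f_0/c_1$, and the result follows.

In case (ii), $\omega=1$. If $f_k$ had a positive limit, Lemma 2.2(a) would give $d_k\to0$, contradicting (4.1). When $f$ is $C^2$ away from the origin, Lemma 2.2(c) gives $\sum_{j<k}d_j=O(\sqrt k)$, and (4.1) gives the stated rate. □

The constants implicit in these rates depend on the run. Since the iteration is invariant under linear changes of variable, $\kappa$ may be computed in any linear coordinates. Thus an exponent valid for $f(x)$ is valid for $f(Ax)$ with any nonsingular $A$. By Dixon's theorem [Dix72], the methods of the convex Broyden class generate identical iterates under the same exact line search. Part (ii) therefore holds for all of them, including DFP.

The proof shows what convexity was needed for. For convex $f$ we have $\Delta_k\le d_k$, so the error term $(d_k-\Delta_k)^2/t_k$ in (3.4) is $O(d_k)$. Without convexity, a step can start almost tangent to a level set and still produce a large decrease, so that $\Delta_k^2/d_k$ is enormous. Lemma 3.2 limits its effect on the bound for $Y_k$ to a factor $1+O(\Delta_k/f_k)$.

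## 5. Success near Nonconvex Minimizers.

The argument tolerates an error in Euler's identity.

THEOREM 5.1. *Let $f$ be locally Lipschitz with $f(0)=0$, and suppose $\|x\|\le Rf(x)$ on a closed ball $\Omega$ centered at the origin. Suppose*
$$g^Tx=f(x)+e(x)\qquad\text{for all }x\in\Omega,\ g\in\partial f(x),$$
*where $e:\Omega\to\mathbf R$ has Lipschitz constant $\delta<\sqrt\omega/(5R)$. Then every infinite strong Wolfe run contained in $\Omega$ converges to the origin, with $f_k=O(k^{-a})$ for some $a>0$. If $f$ is $C^1$ away from the origin, every infinite run in $\Omega$ with exact searches also converges to the origin.*

**Proof.** Since $e(0)=0$, we have $g^Tx\ge(1-\delta R)f(x)\ge\frac45f(x)$. Proposition 2.1 disposes of the null steps. Let $L$ be a Lipschitz constant for $f$ on $\Omega$. From
$$y_k^Tx_{k+1}=d_k-\Delta_k+e(x_{k+1})-e(x_k)$$
we obtain (3.6) with $P=I$, $\nu=4/5$, $\eta_k=2d_k$, $K=2L$ and $\epsilon^2=2\delta^2$. The assumption on $\delta$ says precisely that $8\epsilon^2R^2<\omega\nu^2$. The conclusions follow from (3.7) as in Theorem 4.1. □

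The hypotheses hold on all sufficiently small balls in the following two cases.

First, let $f=\varphi+\psi$, where $\varphi$ is Lipschitz and homogeneous, $\psi$ is $C^2$ with $\psi(0)=0$, and $f$ grows at least linearly near the origin. Here $e=\nabla\psi^Tx-\psi$, whose gradient $\nabla^2\psi(x)x$ tends to zero. After translation, this covers every sharp local minimizer of a $C^2$ function plus a continuous piecewise affine function, neither of which need be convex.

Second, let $f=\varphi\circ F$. Suppose $\varphi$ is homogeneous, and positive and $C^2$ away from the origin, and $F$ is $C^2$ with $F(0)=0$ and $F'(0)$ injective. Here
$$e(x)=\nabla\varphi(F(x))^T\big(F'(x)x-F(x)\big).$$
The first factor is bounded, with derivative $O(1/\|x\|)$. The second is $O(\|x\|^2)$, with derivative $O(\|x\|)$. Hence $\nabla e(x)=O(\|x\|)$.

Nonsmooth minimizers are often sharp only in some directions. The matrix $P$ accommodates this.

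THEOREM 5.2. *Let $P$ be an orthogonal projection and let $f=\varphi+\psi$. Suppose $\varphi$ is convex and homogeneous, with $\varphi(x)=\varphi(Px)\ge c\|Px\|$ for some $c>0$. Suppose $\psi$ is $C^2$, with $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla^2\psi(0)$ positive definite on $\ker P$. Then there is a ball about the origin, independent of $H_0$, such that every infinite strong Wolfe run contained in it converges to the origin, with $f_k=O(k^{-1/2})$.*

**Proof.** There are $a,b>0$ such that $\nabla^2\psi\succeq aI-bP$ near the origin. We work in a ball of small radius $r\le\min\{1,c/(2b)\}$. All constants below are independent of $r$.

For $g\in\partial f(x)$ we have $g^Tx=\varphi(x)+\nabla\psi(x)^Tx$. Both this number and $f(x)$ are at least $(c\|Px\|+a\|x\|^2)/2$, while $f(x)=O(\|Px\|+\|x\|^2)$. Thus Proposition 2.1 applies, and $\|Px\|\le Rf(x)$ and $g^Tx\ge\nu f(x)$ for some $R,\nu>0$.

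Write $y_k=y'+y''$, where $y''=\nabla\psi(x_{k+1})-\nabla\psi(x_k)$. Convexity and homogeneity of $\varphi$ give $y'^Tx_k\le0\le y'^Tx_{k+1}$, so $y'^Tx_{k+1}\le y'^Ts_k$. Therefore
$$y'^Tx_{k+1}+a\|s_k\|^2\le t_k+b\|Ps_k\|^2\le2d_k+b\|Ps_k\|^2 .$$
Also $y'^Tx_{k+1}=O(r)$ and $|y''^Tx_{k+1}|=O(r\|s_k\|)$. It follows that
$$(y_k^Tx_{k+1})^2\le Cr\big(d_k+\|Ps_k\|^2\big).$$
For small $r$, Proposition 3.4 applies with $K=0$ and $\eta_k=\epsilon^2=Cr$. Since $q=0$ and $\sum d_k<\infty$, it gives $f_k^2=O(1/k)$. Finally, $\|x_k\|^2\le2f_k/a$. □

For example, let $f$ be a $C^2$ function plus a finite convex polyhedral penalty, such as the $\ell_1$ norm. Suppose zero lies in the relative interior of $\partial f(\bar x)$, and the Hessian of the smooth term is positive definite on $\partial f(\bar x)^\perp$. Theorem 5.2 then applies at $\bar x$, with $\varphi$ the support function of $\partial f(\bar x)$. The full Hessian may be indefinite. For convex functions of this kind, [Xie26] proves local convergence under the weak Wolfe conditions.

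## 6. Spirals in Two Variables.

In the plane we can match the linear convergence of steepest descent proved in [LO08, Theorem 7.1], in the R-linear sense.

THEOREM 6.1. *Let $f:\mathbf R^2\to\mathbf R$ be homogeneous, and positive and $C^1$ away from the origin. There is $\lambda<1$, depending only on $f$, such that every infinite run with exact searches satisfies $f_k=O(\lambda^k)$.*

**Proof.** The secant equation $H_{k+1}y_k=s_k$ and exactness give
$$y_k^Tp_{k+1}=-s_k^Tg_{k+1}=0. \tag{6.1}$$
Thus $g_k^Tu_{k+1}=g_{k+1}^Tu_{k+1}=-1$. The nonzero vectors $g_k$ and $g_{k+1}$ are linearly independent, because $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. Since $g_{k+1}^Tx_k=f_{k+1}$, taking inner products with them verifies that
$$u_{k+1}=-\frac{x_k+\Delta_ku_k}{f_{k+1}} .$$
Choose $R$ with $\|x\|\le Rf(x)$, and put $\gamma_k=f_{k+1}/f_k$. For any $m\ge2$ we obtain
$$\gamma_k^m\big(\|u_{k+1}\|+R\big)\le\gamma_k^{m-1}\big(2R+(1-\gamma_k)\|u_k\|\big). \tag{6.2}$$

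If $\|u_k\|\ge6R$, the right side of (6.2) is at most $2R+\|u_k\|/4\le(\|u_k\|+R)/2$. Otherwise $\sigma_k>1/(6R)$, and Lemma 2.2(b) gives $\gamma_k\le\bar\gamma<1$. Choose $m$ so that $\bar\gamma^{m-1}\le1/4$. Then the right side is again at most $(\|u_k\|+R)/2$.

Hence $f_k^m(\|u_k\|+R)$ is at least halved at every step, and we may take $\lambda=2^{-1/m}$. □

For a norm we can identify the limiting motion. An *affine-regular hexagon* centered at the origin has vertices $\pm\bar v_0,\pm\bar v_1,\pm\bar v_2$, where the $\bar v_i$ span the plane and sum to zero. Such hexagons inscribed in a unit circle are classical objects in the geometry of normed planes [MSW01].

THEOREM 6.2 (hexagons). *Let $f$ be a norm on $\mathbf R^2$ that is $C^1$ away from the origin, with dual norm $\|\cdot\|_*$. For every infinite run with exact searches there are vectors $\bar v_0,\bar v_1,\bar v_2$, of dual norm one and with sum zero, such that*
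$$(-1)^kg_k-\bar v_{k\bmod3}\to0\quad\text{R-linearly}.$$

**Proof.** By (6.1), $g_{k+2}$ is a multiple of $y_k$. The multiple is positive, since $g_{k+2}^Tx_{k+1}=f_{k+2}>0$, while $y_k^Tx_{k+1}\ge0$ by convexity. Put
$$v_k=(-1)^kg_k,\qquad \epsilon_k=\|v_k+v_{k+1}\|_*-1 .$$
Each $v_k$ has dual norm one, and
$$v_k+v_{k+1}+v_{k+2}=-\epsilon_kv_{k+2},\qquad \epsilon_{k+1}=\|v_k+\epsilon_kv_{k+2}\|_*-1. \tag{6.3}$$
In particular $|\epsilon_{k+1}|\le|\epsilon_k|$. Differentiability of $f$ makes the dual ball strictly convex, and $v_0,v_1$ are independent, so $|\epsilon_0|<1$.

Consider all pairs $(v,v')$ of dual unit vectors with $\big|\|v+v'\|_*-1\big|\le|\epsilon_0|$, and put $v''=-(v+v')/\|v+v'\|_*$. These pairs form a compact set, on which $v$ and $v''$ are independent. Every subgradient of the convex function $\epsilon\mapsto\|v+\epsilon v''\|_*$ has the form $x^Tv''$, where
$$f(x)=1,\qquad x^T(v+\epsilon v'')=\|v+\epsilon v''\|_* .$$
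If $|x^Tv''|=1$, then $f$ has two independent subgradients at $x$, which is impossible. By compactness, there is $\beta<1$ with $|x^Tv''|\le\beta$ for all such pairs and all $|\epsilon|\le1$.

Now (6.3) gives $|\epsilon_{k+1}|\le\beta|\epsilon_k|$ and $\|v_{k+3}-v_k\|_*\le|\epsilon_k|+|\epsilon_{k+1}|$. The three subsequences therefore converge R-linearly, and their limits sum to zero. □

For the Euclidean norm the hexagon is regular, and $f_{k+1}/f_k=g_{k+1}^Tg_k\to\frac12$. This recovers the angle $\pi/3$ and the rate $\frac12$ of [LO08, Theorem 4.3].

A hexagon also shows that differentiability cannot simply be omitted from Theorem 4.1(ii).

EXAMPLE 6.3. Let $g_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$ and $f(x)=\max_kg_k^Tx$. Define $x_k$ by $g_k^Tx_k=g_{k+1}^Tx_k=1$. Then
$$g_k\in\partial f(x_k),\qquad g_k^Ts_k=-1,\qquad g_{k+1}^Ts_k=0,\qquad y_k=g_{k+2}.$$
Choose $H_0$ with $p_0=s_0$. By (6.1), each subsequent $p_k$ is a positive multiple of $s_k$. The point $x_{k+1}$ is one of the global minimizers on the search line, yet $f_k=1$ for all $k$. □

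## 7. Failure on a Star-Convex Example.

A function with minimum $f(0)=0$ is *star-convex* if $f(\lambda x)\le\lambda f(x)$ for $0\le\lambda\le1$. Euler's identity then becomes the inequality $\nabla f(x)^Tx\ge f(x)$. This is not enough for convergence. The following example adapts the collapsing cycles of [Pow84, Dai02], so that all the gradients point to the same side of the limiting line.

THEOREM 7.1. *There is a Lipschitz star-convex function on $\mathbf R^2$, bounded below by a norm and $C^\infty$ away from the origin, on which an infinite BFGS run has gradients bounded away from zero. The run satisfies the strong Wolfe conditions whenever $0<c_1\le1/120$ and $c_1\le c_2<1$.*

**Proof.** Start with the following data.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $r_k$ | 1 | 28 | 14 | 2 |
| $m_k$ | −1377 | 162 | 219 | 105 |
| $z_k$ | 243 | 8 | 7 | 45 |

With $\lambda=14/81$, extend them by
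$$r_{k+4}=r_k,\qquad m_{k+4}=-\lambda m_k,\qquad z_{k+4}=\lambda z_k .$$
Thus $m_4=238$, $m_5=-28$ and $z_4=42$. Checking $k=0,1,2,3$ shows that for all $k$,
$$r_{k+1}m_{k+1}-r_km_k=(r_{k+1}-r_k)m_{k+2}. \tag{7.1}$$
Define $v_{k+1}-v_k=(z_k-z_{k+1})/m_{k+1}$, choosing $v_0$ so that $v_4=-v_0$. Then $v_{k+4}=-v_k$, and to three decimal places
$$(v_0,v_1,v_2,v_3)=(-0.553,\ 0.898,\ 0.902,\ 0.540).$$
So $v_k$ cycles through eight distinct points of $(-1,1)$. Since $r_k$ and $m_k/z_k$ also repeat every eight steps, we can choose a $C^\infty$ function $\zeta:\mathbf R\to(1,\infty)$ with
$$\zeta(v_k)=2r_k,\qquad \zeta'(v_k)=2r_km_k/z_k .$$

Let $N$ be a norm, $C^\infty$ away from the origin, with $N(v,w)=w$ whenever $|v|\le w$. For $x=(v,w)\ne0$ put
$$\Theta(x)=\frac{1+(N(x)-1)\zeta(v)}{N(x)} .$$
On the curve $N=1$ we have $\Theta=1$, with radial derivative $\zeta(v)-1>0$. Hence $\Theta$ increases strictly along rays in a thin closed collar about this curve. For some $\delta\in(0,\frac12)$, we have $|\Theta-1|\ge2\delta$ on the boundary of the collar.

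Choose a smooth, positive, nondecreasing function $\chi$ that is the identity near $1$ and is constant on each side of $[1-\delta,1+\delta]$. Set $f=N\chi(\Theta)$ in the collar, and extend $f/N$ by the corresponding constants inside and outside it. Since $f/N$ is nondecreasing along rays, $f$ is star-convex. It also has the other regularity and growth properties claimed.

Let $x_k=(v_k,1+z_k)$. For all $k$ from some $k_0$ onward,
$$f_k=1+2r_kz_k,\qquad g_k=2r_k(m_k,1),\qquad g_{k+1}^Ts_k=0 .$$
Furthermore,
$$d_k=2r_k(m_{k+1}-m_k)\frac{z_k-z_{k+1}}{m_{k+1}} .$$
Up to a common positive factor, the four values of $d_k$ in each period are
$$2232.5,\qquad 532/73,\qquad 577.6,\qquad 57/17,$$
and those of $\Delta_k$ are $19,\ 126,\ 8,\ 48$. Thus $d_k>0$ and $\Delta_k\ge d_k/120$.

Start at $x_{k_0}$ with a positive definite matrix for which $p_{k_0}=s_{k_0}$. Such a matrix exists because $d_{k_0}>0$. By (7.1), $y_k$ is a nonzero multiple of $g_{k+2}$. By (6.1), both $p_{k+1}$ and $s_{k+1}$ are then descent directions orthogonal to $y_k$, so they are positive multiples of each other. By induction, the points $x_k$ form a strong Wolfe run. Along it, $\|g_k\|\ge2$. □

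In this example $e(x)=\nabla f(x)^Tx-f(x)$ is smooth and compactly supported. On a ball containing the run, every hypothesis of Theorem 5.1 holds except the bound on the Lipschitz constant of $e$. Some such bound is therefore necessary.

## 8. Conclusions.

Homogeneity can take the place of convexity in the convergence theory of BFGS. With strong Wolfe searches it can take the place of smoothness as well, and null steps never exclude the minimizer from the search space. The conclusion survives small errors in Euler's identity, but not its replacement by an inequality.

Two questions remain. We have not determined whether the linear rate of Theorem 6.1 extends to three or more variables, even for functions that are $C^2$ away from the origin. We also do not know whether Theorem 4.1(i) holds under the weak Wolfe conditions used in [LO13], since Lemma 3.2 needs an upper bound on $t_k/d_k$.
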